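# Homogeneity Structure Learning in Panel Data with Fewer Periods than Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A homogeneity structure states that the $Np$ slopes of a panel regression take only $K+1$ distinct values. Existing procedures learn it by fitting each unit and sorting the estimates, so they need more periods $T$ than covariates $p$. We ask how many units $N$ are needed when $T\le p$ and the slopes are not sparse. We study an interactive effects model with finite-variance errors and independent, symmetric idiosyncratic covariates of tail index $\nu>2$. Except at one critical index, the number of units necessary and sufficient to learn the $K+1$ values is of order
$$1+\min\{p^{2K}/T^{2K+1},\ p^{\nu/2-1}/T\}.$$
Thus a bounded number of periods is enough, and heavy-tailed covariates make the problem easier: they can remove $K$ from the exponent. The order is unchanged if the errors are Gaussian with a known variance as small as $\exp(-p^{1/(2K+1)})$. When the errors may be as large as the signal, we also obtain the sharp order for determining the number of groups.

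**Keywords:** interactive effects, short panels, heavy tails, method of moments, minimax lower bounds

## 1. Introduction

Many panels record a large number of covariates on each unit for only a few periods. If the slopes vary across units, no unit has enough observations to fit its own regression, and anything we learn must come from structure that the units share.

We consider the interactive effects model of Xiao et al. (2021),
$$y_{it}=\alpha_i+X_{it}^{\top}\beta_i+f_t^{\top}\lambda_i+\varepsilon_{it},\qquad X_{it}=B_if_t+u_{it},\tag{1}$$
for $i\le N$ and $t\le T$. Here $X_{it}\in\mathbb R^p$ is observed and $f_t\in\mathbb R^q$ is latent. The slopes have the homogeneity structure
$$\beta_{ij}=\beta_{0,k}\quad\text{for }(i,j)\in A_k,\qquad k=1,\ldots,K+1,\tag{2}$$
where the sets $A_k$ partition all unit-covariate pairs. Xiao et al. (2021) seek the number of groups, the partition, and the homogeneity coefficients $\beta_{0,k}$. Like Ke et al. (2016), they sort and segment preliminary estimates; see also Ke et al. (2015). They assume $p+q+1<T$, and they use Huber's loss and truncation to limit the influence of heavy tails.

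Structure (2) pools scalars, not vectors. All $N$ vectors $\beta_i$ may be different and dense. Methods for $T<p$ that rely on shared vectors (Kong et al., 2020) or shared sparse vectors (Zhu et al., 2026) therefore do not apply. The partition itself is out of reach in short panels (Remark 4). The other two objectives concern only a few numbers, which suggests the question of this paper: *can more units replace the missing periods, and how do heavy tails affect the number required?*

### 1.1 Our Contributions

Let $\nu\in(2,\infty]$ be the tail index of the entries of $u_{it}$, and define
$$N_r=\min\left\{\frac{p^{r-1}}{T^r},\ \frac{p^{\nu/2-1}}{T}\right\}.\tag{3}$$
We prove that the homogeneity coefficients require of order $1+N_{2K+1}$ units. Over errors of variance $O(p)$, the number of groups requires of order $1+N_{2K+2}$ units. The upper and lower bounds match up to constants whenever $\nu\ne2r$.

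The two terms in (3) correspond to two procedures. One clips the covariates and estimates moments of the slopes. The other keeps only the outlying covariates. The difference can be large. With five groups and bounded $T$, learning the coefficients takes of order $p^8$ units for Gaussian covariates and $p^{0.05}$ units for $t_{2.1}$ covariates. Both laws appear in the simulations of Xiao et al. (2021).

The closest earlier work is Fan et al. (2026). For a single regression with i.i.d. random coefficients, they estimate the coefficient distribution by a method of moments from a sublinear number of observations. They also give a matching lower bound for nonparametric estimation of that distribution. We claim no novelty for the possibility of estimating moments when $T<p$. To our knowledge, the following are new:

- the trade-off among $N$, $T$ and $p$, sharp up to constants for each fixed number of groups and attained in the presence of latent factors;
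- the heavy-tailed regime, including its optimality;
- a matching lower bound that holds for nearly noiseless data.

We assume independent, symmetric idiosyncratic covariates. This is more restrictive than the setting of Xiao et al. (2021). Our results are theoretical, and we do not track how the constants depend on $K$.

### 1.2 Organization of the Paper

Section 2 gives the two procedures and their guarantees. Section 3 gives the lower bounds and the resulting sample complexities. The appendices contain the proofs.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $b_{ij}^\top$ for the $j$th row of $B_i$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and random vectors used as its arguments stand for their laws. Positive constants $c,C$ may change between occurrences. They depend only on $K$, $q$, the accuracy $\delta$, and the constants and covariate law in Conditions 1 and 2. The relation $a\asymp b$ means $cb\le a\le Cb$.

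## 2. Homogeneity Structure Learning in Short Panels

**Condition 1**

*(a) (Covariates) The entries $u_{itj}$ are i.i.d. copies of a fixed symmetric variable $u$ with unit variance and a density. Either $\mathbb P(|u|>x)\asymp x^{-\nu}$ for $x\ge1$ with $2<\nu<\infty$, or $u$ has all moments, in which case $\nu=\infty$.*

*(b) (Errors) The $\varepsilon_{it}$ are independent of each other and of the covariates. They have mean zero and variance at most $2p$. Their laws are unknown and may differ.*

*(c) (Factors) The quantities $\alpha_i,\lambda_i,B_i,f_t$ are unknown and nonrandom, and $q\ge0$ is known. For a constant $\kappa\ge4q+1$,*
$$\|b_{ij}\|\le\kappa,\qquad\|\lambda_i\|\le\kappa p,\qquad\sum_{t\le T}\|f_t\|^2\le\kappa T,$$
$$B_i^\top B_i\succeq(p/\kappa)I_q,\qquad\sum_{t\le T/2}f_tf_t^\top\succeq(T/\kappa)I_q.$$

Part (b) includes errors of bounded variance. It also allows them to be as large as $u_{it}^\top\beta_i$, whose variance is typically of order $p$. Part (c) is a pervasiveness condition. It is satisfied, for example, when $b_{ij}$ and $f_t$ cycle through the standard basis and $\|\lambda_i\|\le\kappa p$.

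**Condition 2** *For constants $\Delta,w>0$, the coefficients $\beta_{0,1}<\cdots<\beta_{0,K+1}$ lie in $[-1,1]$ and are at least $\Delta$ apart, and $|A_k|\ge wNp$ for every $k$.*

Throughout, $K\ge1$ and $0<\delta<\Delta/4$ are fixed, and $8(K+1)(q+1)\le T\le p$. We consider two tasks.

- **Estimation.** Given that there are $K+1$ groups, find estimates with $\max_k|\widehat\beta_{0,k}-\beta_{0,k}|\le\delta$.
- **Testing.** Given a model that satisfies the conditions with some number of groups, decide whether that number is $K+1$.

A procedure *solves* a task if it succeeds with probability at least $1-\delta$ under every such model.

### 2.1 Remove Latent Factors

Split the units into two halves, each of size at least $N/3$. Let $I$ be either half and $I'$ the other. A *block* is a set of $n$ periods after $T/2$, where $n\ge2(q+1)$ and $n\asymp T$. Let $x_{ij},y_i\in\mathbb R^n$ and $F\in\mathbb R^{n\times q}$ collect the values of $X_{itj}$, $y_{it}$ and $f_t^\top$ over the block. Let $x_{ij}^0$ and $F_0$ be the corresponding objects for $t\le T/2$. Define
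$$\widehat G=\frac1{|I'|p}\sum_{i\in I'}\sum_{j\le p}x_{ij}(x_{ij}^0)^\top.$$
Let $M$ be an orthogonal projection of rank $n-q-1$ that annihilates the vector of ones and the $q$ leading left singular vectors of $\widehat G$. We apply $M$ to the units in $I$. If $q=0$, no splitting is needed and $I$ contains all units.

**Lemma 1** *Under Condition 1, $\mathbb E\|MF\|_F^2\le CT/(Np)$.*

The matrix $\widehat G$ uses only products across different periods, as in the factor estimator of Lam and Yao (2012). This is why two moments of $u$ suffice.

### 2.2 Learn from Moments

Let $\pi$ be the empirical distribution of the $Np$ slopes and $m_s(\pi)$ its $s$th moment. Let $\psi(z)=z\min(1,\sqrt n/\|z\|)$, the gradient of Huber's loss applied to $\|z\|$. For each block put
$$z_{ij}=Mx_{ij},\qquad Q_{ij}=\frac{\psi(z_{ij})^\top My_i}{n},\qquad V_{ij}=\frac{\psi(z_{ij})^\top z_{ij}}{n}.\tag{4}$$
The mean of $Q_{ij}$ is nearly proportional to $\beta_{ij}$, although its variance can be of order $p/T$. Multiplying $s$ independent copies and averaging gives an estimator of $m_s(\pi)$.

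Let $\mathcal P_K$ be the set of distributions with $K+1$ atoms in $[-1,1]$, gaps at least $\Delta$, and masses at least $w$. Let $d_r$ denote the largest absolute difference between the first $r$ terms of two moment sequences.

> **Algorithm 1** Learning from moments
>
> **Input:** the data, $K$, and a tolerance $\gamma$.
>
> **Step 1.** For each $s\le2K+2$, choose $s$ disjoint blocks of length $\lfloor T/(2s)\rfloor$. Compute $Q_{ij}^{(l)}$ and $V_{ij}^{(l)}$ on block $l$ by (4).
>
> **Step 2.** With $\operatorname{av}_I$ denoting the average over $i\in I$ and $j\le p$, set
> $$\widehat m_s=\sum_I\frac{|I|}{N}\,\frac{\operatorname{av}_I\prod_{l\le s}Q_{ij}^{(l)}}{\prod_{l\le s}\operatorname{av}_IV_{ij}^{(l)}}.$$
>
> **Output:** For estimation, return the atoms of a member of $\mathcal P_K$ closest to $\widehat m$ in $d_{2K+1}$. For testing, accept if $d_{2K+2}(\widehat m,\mathcal P_K)\le\gamma$.

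**Theorem 1** *Assume Conditions 1 and 2. For a suitable constant $\gamma$, Algorithm 1 solves the estimation task with $r=2K+1$, and the testing task with $r=2K+2$, whenever*
$$N\ge C\,(1+p^{r-1}/T^r).$$
*If $q=0$, the term $1$ can be omitted.*

**Remark 1** Estimation of $\|\beta\|^2$ from about $\sqrt p$ observations is studied by Verzelen and Gassiat (2018) and Kong and Valiant (2018), and higher moments by Fan et al. (2026). Botosaru and Powell (2026) study identification of moments of random coefficients in short panels. The final projection in Algorithm 1 follows the denoised method of moments of Wu and Yang (2020).

### 2.3 Learn from Outliers

A covariate much larger than $\sqrt p$ dominates the other $p-1$ terms of its equation. Once the factors are removed, that one equation approximately reveals its slope. The panel contains about $NTp^{1-\nu/2}$ such covariates.

> **Algorithm 2** Learning from outliers
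>
> **Input:** the data, $\Delta$, $\delta$, a level $L$, and a fraction $w'$.
>
> **Step 1.** Use one block, consisting of all $t>T/2$. Select every $(i,t,j)$ with $M_{tt}\ge1/4$ and $|X_{itj}|\ge L\sqrt p$, and compute
> $$R_{itj}=\frac{(My_i)_t}{M_{tt}X_{itj}}.$$
>
> **Step 2.** Keep a ratio if at least a fraction $w'$ of all the ratios lie within $2\delta/3$ of it.
>
> **Step 3.** Sort the kept ratios and cut at every gap larger than $\Delta/2$.
>
> **Output:** the number of segments and one ratio from each segment.

**Theorem 2** *Assume Conditions 1 and 2 with $\nu<\infty$. For suitable constants $L$ and $w'$, if*
$$N\ge C\,(1+p^{\nu/2-1}/T),$$
*then with probability at least $1-\delta$, Algorithm 2 returns the correct number of groups and every coefficient to within $\delta$. If $q=0$, the term $1$ can be omitted.*

For bounded $T$, this improves on Theorem 1 by a power of $p$ exactly when $\nu<2r$. Hence even covariates with many finite moments are useful when there are enough groups.

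**Remark 2** Learning from extreme regressors is related to identification at infinity (Chamberlain, 1986). Li and Zhang (2013) use ratios of responses to very heavy-tailed design entries for sparse recovery. Here the slopes are dense and the design has finite variance.

## 3. Lower Bounds

In this section we assume $\Delta\le1/(K+1)$ and $w\le4^{-K-1}$, so that Condition 2 contains our alternatives. The lower bounds hold even if the factors and the matrices $B_i$ are known.

### 3.1 Errors with Unknown Distributions

**Theorem 3** *Let $r=2K+1$ for the estimation task and $r=2K+2$ for the testing task. Suppose $\nu\ne2r$ and $N\le cN_r$. Then every procedure fails with probability at least $0.45$ under some model satisfying Conditions 1 and 2.*

The proof uses two slope distributions with $r-1$ common moments. The difficulty is that all $p$ slopes of a unit enter the same responses, so the likelihood does not factor over $j$. Changing them one at a time and using the triangle inequality costs a factor $p^2$ in squared Hellinger distance. We instead place the two hypotheses at opposite vertices of a cube of equivalent experiments. An inequality of Enflo (1969) then reduces the cost to $p$.

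### 3.2 Small Gaussian Errors

Theorem 3 uses errors of variance of order $p$. Since the slopes are discrete, one might expect small errors to help considerably. For estimation they do not.

**Theorem 4** *Let $r=2K+1$ and $\nu\ne2r$. Suppose the errors are i.i.d. $\mathcal N(0,\sigma^2)$, where $\sigma$ is known and*
$$\exp(-p^{1/r})\le\sigma^2\le2p.$$
*If $N\le cN_r$, then for either task every procedure fails with probability at least $0.45$ under some such model satisfying Conditions 1 and 2.*

The reason is that the other slopes of a unit hide any given slope about as well as Gaussian noise of variance $p$ would. Lemma 6 makes this precise.

### 3.3 Sample Complexity

Let $N_{\rm est}$ and $N_{\rm test}$ be the smallest numbers of units from which onward the two tasks can be solved. Theorems 1–4 give our main conclusion.

**Corollary 1** *Over the models satisfying Conditions 1 and 2,*
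$$N_{\rm est}\asymp1+\min\left\{\frac{p^{2K}}{T^{2K+1}},\frac{p^{\nu/2-1}}T\right\}\qquad(\nu\ne4K+2),$$
$$N_{\rm test}\asymp1+\min\left\{\frac{p^{2K+1}}{T^{2K+2}},\frac{p^{\nu/2-1}}T\right\}\qquad(\nu\ne4K+4).$$
*The first relation also holds over every subclass of errors that contains one of the Gaussian laws in Theorem 4, such as the errors of variance at most one.*

For a single regression without factors, the same theorems show that the necessary and sufficient number of observations is
$$T\asymp\min\{p^{1-1/r},\ p^{\nu/2-1}\},$$
with $r=2K+1$ or $2K+2$ according to the task and $\nu\neq2r$.

**Remark 3** Two gaps remain. At $\nu=2r$, our lower bound may be smaller than the upper bound by a factor $\log p$. For testing with errors of variance at most one, we only place the sample complexity between the orders $1+N_{2K+1}$ and $1+N_{2K+2}$. These agree whenever the heavy-tail term attains the minimum in $N_{2K+1}$.

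**Remark 4** More units cannot recover the partition. Use the reduction (7) below, with $\mathcal N(0,1)$ errors and slopes drawn independently from a known discrete law. The other units carry no information about $\beta_i$. The mutual informations between the data and $\beta_{i1},\ldots,\beta_{ip}$ sum to at most $(T/2)\log(1+p)$, the Gaussian channel capacity. If $T\log p=o(p)$, Pinsker's inequality shows that no classifier improves on a constant guess by more than $o(1)$, whatever $N$ is.

## Appendix A. Proof of Section 2

### A.1 Proof of Lemma 1

We have $G:=\mathbb E\widehat G=F\Omega F_0^\top$, where $\Omega\succeq I_q/\kappa$ is the average of $b_{ij}b_{ij}^\top$ over $i\in I'$ and $j\le p$. For $t\ne t'$,
$$\operatorname{var}(X_{itj}X_{it'j})=(b_{ij}^\top f_t)^2+(b_{ij}^\top f_{t'})^2+1.$$
Independence across $(i,j)$ therefore gives $\mathbb E\|\widehat G-G\|_F^2\le CT^2/(Np)$.

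Since $G$ has rank at most $q$, the Eckart–Young theorem gives $\|M\widehat G\|_F\le\|\widehat G-G\|_F$. Hence
$$\kappa^{-3}T\|MF\|_F^2\le\|MG\|_F^2\le4\|\widehat G-G\|_F^2.$$
Taking expectations proves the lemma. ■

### A.2 Proof of Theorem 1

Fix $\eta\in(0,1]$ and a half $I$. By Lemma 1, with probability at least $1-C/(\eta N)$, every projection used for $I$ satisfies $\|MF\|_F^2\le\eta T/p$. If $q=0$, this always holds. We condition on the data of $I'$ and work on this event. A union bound combines the two halves at the end.

Fix a block and a unit in $I$, and suppress the index $i$. Put $v_j=Mu_j$ and $a_j=MFb_j$, where $u_j$ collects $u_{itj}$ over the block. Then $z_j=v_j+a_j$. The $v_j$ are i.i.d. and symmetric, with covariance $M\preceq I_n$. With $D=MF(B^\top\beta+\lambda)$,
$$My=\sum_j\beta_jv_j+D+M\varepsilon,\qquad\|a_j\|^2\le\frac{C\eta T}p,\qquad\|D\|^2\le C\eta Tp.\tag{5}$$

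**Lemma 2** *Let $\vartheta=\mathbb E[\psi(v_1)^\top v_1]/n$. With constants independent of $\eta$, we have $c\le\vartheta\le1$ and, for $j\ne k$,*
$$|\mathbb EQ_j-\vartheta\beta_j|+|\mathbb EV_j-\vartheta|\le C\sqrt\eta,$$
$$\mathbb EV_j^2\le C,\qquad\mathbb EQ_j^2\le Cp/T,\qquad|\operatorname{cov}(Q_j,Q_k)|\le C/T.$$

*Proof.* Clearly $\vartheta\le\mathbb E\|v_1\|^2/n\le1$. Let $\varsigma$ be the vector of signs of $u_1$. Jensen's inequality given $\varsigma$, together with $\|M\varsigma\|\le\sqrt n$, yields
$$\mathbb E\|v_1\|\ge\mathbb E|u|\cdot\mathbb E\|M\varsigma\|\ge\mathbb E|u|\,\frac{\operatorname{tr}M}{\sqrt n}\ge\mathbb E|u|\,\frac{\sqrt n}2.$$
The quantity $\psi(v)^\top v=\min(\|v\|^2,\sqrt n\|v\|)$ is at least Huber's loss of $\|v\|$ with parameter $\sqrt n$. That loss is convex and increasing on $[0,\infty)$, so $\vartheta\ge(\mathbb E|u|)^2/8$.

Write $\psi_j=\psi(z_j)$. The map $\psi$ is odd, $1$-Lipschitz, and bounded in norm by $\sqrt n$. Therefore
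$$\|\mathbb E\psi_j\|\le\|a_j\|,\qquad|\mathbb E[\psi_j^\top v_j]-n\vartheta|\le\sqrt n\,\|a_j\|.$$
The bounds on the means follow from (5) and the identities
$$n\mathbb EQ_j=\beta_j\mathbb E[\psi_j^\top v_j]+(\mathbb E\psi_j)^\top D,\qquad n\mathbb EV_j=\mathbb E[\psi_j^\top v_j]+(\mathbb E\psi_j)^\top a_j.$$
Also $\mathbb EV_j^2\le\mathbb E\|z_j\|^2/n\le C$.

Put $Y_j=\psi_j^\top(\beta_jv_j+D)$. Since $|\psi_j^\top D|\le|z_j^\top D|$ and $T\le p$,
$$\mathbb EY_j^2\le2n^2+2(1+\|a_j\|^2)\|D\|^2\le CTp.$$
The vector $My-\beta_jv_j-D$ is centered and independent of $\psi_j$, with covariance at most $3pI_n$. Thus $n^2\mathbb EQ_j^2\le CTp+3pn$, which is the stated bound.

Finally, let $e=\sum_{l\ne j,k}\beta_lv_l+M\varepsilon$, so that $nQ_j=Y_j+\beta_k\psi_j^\top v_k+\psi_j^\top e$. The vectors $v_j,v_k,e$ are independent and centered. Hence
$$\begin{aligned}n^2\operatorname{cov}(Q_j,Q_k)={}&\beta_j\,\mathbb E[Y_jv_j]^\top\mathbb E\psi_k+\beta_k\,\mathbb E[Y_kv_k]^\top\mathbb E\psi_j\\&+\beta_j\beta_k\operatorname{tr}\big(\mathbb E[v_k\psi_k^\top]\,\mathbb E[v_j\psi_j^\top]\big)+(\mathbb E\psi_j)^\top\operatorname{cov}(e)\,\mathbb E\psi_k.\end{aligned}$$
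Because $\operatorname{cov}(v_j)\preceq I_n$, every scalar variable $Y$ satisfies $\|\mathbb E[Yv_j]\|^2\le\mathbb EY^2$. The first two terms are therefore at most $C\sqrt{Tp}\sqrt{T/p}=CT$ in absolute value. Applying the same inequality to the coordinates of $\psi_j$ gives $\|\mathbb E[v_j\psi_j^\top]\|_F^2\le n$, which bounds the third term by $n$. The fourth is at most $3p\|a_j\|\|a_k\|\le CT$. ■

Under our conditioning, different blocks and different units are independent. For $s\le r$, Lemma 2 gives
$$\mathbb E\prod_{l\le s}Q_{ij}^{(l)}=\beta_{ij}^s\prod_{l\le s}\vartheta_l+O(\sqrt\eta).$$
Each such product has variance at most $C(p/T)^s$. The means of the factors are bounded, so two products with the same $i$ and different $j$ have covariance $O(1/T)$. Consequently
$$\operatorname{var}\Big(\operatorname{av}_I\prod_{l\le s}Q_{ij}^{(l)}\Big)\le\frac CN\Big\{\frac1p\Big(\frac pT\Big)^s+\frac1T\Big\}\le\frac{Cp^{r-1}}{NT^r}.$$
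Each $\operatorname{av}_IV_{ij}^{(l)}$ has mean $\vartheta_l+O(\sqrt\eta)$ and variance at most $C/(Np)$, which obeys the same bound.

Given $\gamma>0$, choose $\eta$ small and then the constant in the theorem large. Chebyshev's inequality and $\vartheta_l\ge c$ give
$$\mathbb P\{d_r(\widehat m,\pi)\le\gamma\}\ge1-\delta.\tag{6}$$

It remains to choose $\gamma$. The difference of two members of $\mathcal P_K$ has at most $2K+2$ atoms. If its moments of orders $0,\ldots,2K+1$ vanish, it is zero, by the Vandermonde determinant.

Moreover, a member of $\mathcal P_K$ is determined among all distributions by its first $2K+2$ moments. Indeed, any distribution with those moments integrates $\prod_k(x-\beta_{0,k})^2$ to zero. It is therefore supported on the same atoms, and the Vandermonde argument fixes the masses.

The sets $\mathcal P_{K'}$ are compact, and only finitely many are nonempty. Hence there is a $\gamma>0$ such that:

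- members of $\mathcal P_K$ within $2\gamma$ in $d_{2K+1}$ have corresponding atoms within $\delta$;
- $d_{2K+2}(\mathcal P_K,\mathcal P_{K'})>2\gamma$ for every $K'\ne K$.

With this $\gamma$, (6) proves both claims. ■

### A.3 Proof of Theorem 2

Condition as in Appendix A.2, with $\eta=1$. This costs probability $C/N$, or nothing if $q=0$. Until the last paragraph of the proof, constants do not depend on $L$.

Since $\operatorname{tr}M\ge n/2$ and $M_{tt}\le1$, at least $n/3$ periods have $M_{tt}\ge1/4$. Also $|b_{ij}^\top f_t|\le\kappa^{3/2}\sqrt p$. Take $L\ge2\kappa^{3/2}$ and put
$$\theta=(L\sqrt p)^{-\nu},\qquad\mu=NTp\,\theta.$$
In these periods, the triples of a half are selected independently, with probabilities between $c\theta$ and $C\theta$.

Every group has at least $wNp/2$ members in one of the halves. By Chebyshev's inequality, there are constants $c_1\le C_1$ for which the following holds with probability at least $1-C/\mu$. Every group supplies at least $3c_1\mu$ ratios, and the total number $S$ of ratios is at most $2C_1\mu$. Set $w'=c_1/C_1$.

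Suppressing $i$ again, (5) gives
$$(My)_t-\beta_jM_{tt}X_{tj}=D_t-\beta_jM_{tt}b_j^\top f_t+\Big\{\sum_l\beta_l(Mu_l)_t-\beta_jM_{tt}u_{tj}+(M\varepsilon)_t\Big\}.$$
The term in braces has second moment at most $3p$. It is independent of $u_{tj}$, and therefore of selection. Hence
$$\mathbb E\big[(R_{tj}-\beta_j)^2\,1\{\text{selected}\}\big]\le\frac{C\theta\,(D_t^2+p)}{L^2p}.$$
Since $\|D\|^2\le CTp$, the sum over all triples is at most $C\mu/L^2$.

Call a ratio *good* if it is within $\delta/3$ of its slope, and *bad* otherwise. By Markov's inequality we can fix $L$ so that, with probability at least $1-\delta/2$, fewer than $w'c_1\mu$ ratios are bad.

Now take the constant in the theorem so large that $C/\mu$, plus $C/N$ when $q>0$, is at most $\delta/2$. On the intersection of the events above, fewer than $w'S$ ratios are bad, while each group supplies more than $2c_1\mu\ge w'S$ good ones. Step 2 therefore keeps every good ratio. Every kept ratio is within $2\delta/3$ of a good ratio, and so within $\delta$ of a homogeneity coefficient. Since $2\delta<\Delta/2<\Delta-2\delta$, Step 3 produces exactly one segment for each coefficient. ■

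## Appendix B. Proof of Section 3

We use the standard facts that $H$ is a metric, bounds total variation, and does not increase under a Markov kernel. Also, $H^2$ is subadditive over product measures and is at most the Kullback–Leibler divergence.

### B.1 Preliminaries

Fix $B_i$ and $f_t$ satisfying Condition 1(c). Take $\alpha_i=0$ and $\lambda_i=-B_i^\top\beta_i$, so that $\|\lambda_i\|\le\kappa p$. The data are then equivalent to the pairs $(u_{it},y_{it})$, with
$$y_{it}=u_{it}^\top\beta_i+\varepsilon_{it}.\tag{7}$$

We use the classical even and odd halves of the binomial law. Let $\varsigma_1,\ldots,\varsigma_r$ be independent uniform signs. Let $\pi_\pm$ be the law of $r^{-1}\sum_l\varsigma_l$ given $\prod_l\varsigma_l=\pm1$. Each law has gaps $4/r$ and masses at least $2^{1-r}$.

- If $r=2K+1$, both laws have $K+1$ atoms and they are mirror images. Their largest atoms differ by $2/r>2\delta$.
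- If $r=2K+2$, then $\pi_+$ has $K+2$ atoms and $\pi_-$ has $K+1$.

A successful procedure for the corresponding task thus distinguishes slopes drawn independently from $\pi_+$ from slopes drawn independently from $\pi_-$.

Under either hypothesis, Chebyshev's inequality shows that all atoms occur and Condition 2 holds, except with probability $C/(Np)$. The assumption $1\le N\le cN_r$ forces $p^{r-1}\ge1/c$, so this probability is below $0.01$ for small $c$. It therefore suffices to show that the laws of one unit's data under the two hypotheses satisfy
$$H^2\le C/N_r.\tag{8}$$
Indeed, for small $c$ the laws of the whole panel are then within $0.01$ in total variation. The two error probabilities sum to at least $0.99$, so some admissible model has error probability above $0.45$.

**Lemma 3** *Let $x\in\mathbb R^T$ be fixed. Let $W_1,\ldots,W_r$ be independent random vectors, independent of $b_\pm\sim\pi_\pm$. Then*
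$$H^2\Big(xb_++\sum_lW_l,\ xb_-+\sum_lW_l\Big)\le2\prod_{l=1}^rH^2(W_l,\,W_l+2x/r).$$

*Proof.* For densities $g^+,g^-$, put $\bar g=(g^++g^-)/2$, $\tilde g=(g^+-g^-)/2$, and $\Lambda=\int\tilde g^2/\bar g$. Then $H^2/2\le\Lambda\le H^2$.

Let $g_l^\pm$ be the densities of $W_l\pm x/r$ with respect to a common measure. Given $\prod_l\varsigma_l=\pm1$, the vector $(W_l+\varsigma_lx/r)_{l\le r}$ has density $\bigotimes_l\bar g_l\pm\bigotimes_l\tilde g_l$. The value of $\Lambda$ for this pair is the product of the $r$ individual values. Summing the $r$ components cannot increase $H^2$, and the claim follows. ■

**Lemma 4** (Enflo, 1969) *Let $g$ map $\{\pm1\}^p$ into a Hilbert space, and let $\omega$ be uniform on $\{\pm1\}^p$. Write $\omega^J$ for $\omega$ with the signs in $J$ reversed. Then*
$$\mathbb E\|g(\omega)-g(\omega^J)\|^2\le\sum_{j\in J}\mathbb E\|g(\omega)-g(\omega^{\{j\}})\|^2.$$

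*Proof.* Expand $g(\omega)=\sum_S\widehat g_S\prod_{j\in S}\omega_j$. The left side is $4\sum_{|S\cap J|\text{ odd}}\|\widehat g_S\|^2$. The right side is $4\sum_S|S\cap J|\,\|\widehat g_S\|^2$. ■

**Lemma 5** *Let $x\in\mathbb R^T$ have i.i.d. entries distributed as $u$. If $\nu\ne2r$, then*
$$p\,\mathbb E\big[\min\{1,(\|x\|^2+T)/p\}^r\big]\le C/N_r.$$

*Proof.* Put $Z_t=\min(1,x_t^2/p)$. The minimum in the statement is at most $T/p+\sum_tZ_t$. The inequality of Rosenthal (1970) for independent nonnegative variables states that
$$\mathbb E\Big(\sum_tZ_t\Big)^r\le C_r\Big\{\Big(\sum_t\mathbb EZ_t\Big)^r+\sum_t\mathbb EZ_t^r\Big\}.$$
Here $\mathbb EZ_t\le1/p$, and
$$\mathbb EZ_t^r=\int_0^1rs^{r-1}\,\mathbb P(u^2>ps)\,ds\le C(p^{-r}+p^{-\nu/2}).$$
The expectation in the lemma is therefore at most $C\{(T/p)^r+Tp^{-\nu/2}\}$, as required. When $\nu=2r$, the integral has an extra factor $\log p$, which accounts for the first gap in Remark 3. ■

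### B.2 Proof of Theorem 3

Consider one unit. Let $U$ be its $T\times p$ matrix of idiosyncratic covariates, and let $U'$ be an independent copy. Set
$$\varepsilon=U'\beta'+\sqrt p\,Z,\qquad Z\sim\mathcal N(0,I_T).$$
For every fixed $\beta'\in[-1,1]^p$, these errors satisfy Condition 1(b).

For $\omega\in\{\pm1\}^p$, draw $\beta_j\sim\pi_{\omega_j}$ and $\beta_j'\sim\pi_{-\omega_j}$, all independently. Let $P_\omega$ be the law of $y=U\beta+\varepsilon$ given $(U,U')$. The two hypotheses correspond to $\omega=\mathbf 1$ and $\omega=-\mathbf 1$. Revealing $U'$ can only increase their distance, so it suffices to bound $\mathbb EH^2(P_{\mathbf 1},P_{-\mathbf 1})$.

Exchanging the $j$th columns of $U$ and $U'$ preserves their joint law and turns $P_\omega$ into $P_{\omega^{\{j\}}}$ for every $\omega$. Hence $\mathbb EH^2(P_\omega,P_{-\omega})$ does not depend on $\omega$. Apply Lemma 4 to the square roots of the densities and take expectations over $(U,U')$. This gives
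$$\mathbb EH^2(P_{\mathbf 1},P_{-\mathbf 1})\le p\,\max_{\omega,j}\mathbb EH^2(P_\omega,P_{\omega^{\{j\}}}).$$

To pass from $P_\omega$ to $P_{\omega^{\{j\}}}$, change the law of $\beta_j$ and then that of $\beta_j'$. In each change, let $x$ be the column involved. The other columns contribute an independent summand, and deleting it cannot decrease the distance. Split $\sqrt p\,Z$ into $r$ independent $\mathcal N(0,(p/r)I_T)$ vectors. Lemma 3 bounds the squared distance for this change by
$$2\big\{2-2e^{-\|x\|^2/(2rp)}\big\}^r\le C\min(1,\|x\|^2/p)^r.$$
The triangle inequality and Lemma 5 now give (8). ■

### B.3 Proof of Theorem 4

The next lemma replaces the large Gaussian noise used above. The use of entropy increments to control the effect of a shift comes from the study of random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).

**Lemma 6** *Let $r\ge3$, $m\ge2$ and $0<\tau\le1$. Let $x_1,\ldots,x_m\in\mathbb R^T$ have i.i.d. entries distributed as $u$. Independently, let $\beta_1,\ldots,\beta_m$ be i.i.d. with law $\pi_+$ and let $Z\sim\mathcal N(0,I_T)$. Define*
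$$W_k=\sum_{l\le k}x_l\beta_l+\tau Z,\qquad h_k(a)=\mathbb EH^2(W_k,W_k+a),$$
*where the laws inside $H^2$ are conditional on the $x_l$. There are constants $c_2,C$ such that, if $T\log(m/\tau^2)\le c_2m$, then*
$$h_m(a)\le C(\|a\|^2+T)/m\qquad\text{for every }a\in\mathbb R^T.$$

*Proof.* The characteristic function $\phi$ of $u$ is real. Since $u$ has a density and unit variance,
$$|\phi(s)|\le\exp\{-c\min(s^2,1)\}.\tag{9}$$
Let $g_k$ be the conditional density of $W_k$, and let $\mathcal S_k=-\mathbb E\int g_k\log g_k$ be its conditional entropy.

*Step 1: entropy bounds.* Each coordinate of $W_m$ has unconditional variance at most $m+1$. Hence
$$\mathcal S_m\le(T/2)\log\{2\pi e(m+1)\}.$$

Let $k=\lfloor m/2\rfloor$. Jensen's inequality gives $\mathcal S_k\ge-\log\mathbb E\int g_k^2$. Let $\beta'$ be an independent copy of $\beta$. Plancherel's identity and independence across the $T$ coordinates give $\mathbb E\int g_k^2=\mathbb E[\Gamma^T]$, where
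$$\Gamma=\frac1{2\pi}\int_{\mathbb R}e^{-\tau^2s^2}\prod_{l\le k}\phi\big(s(\beta_l-\beta_l')\big)\,ds.$$

We always have $|\Gamma|\le1/\tau$. By Hoeffding's inequality, except with probability $e^{-cm}$, at least $cm$ of the differences $\beta_l-\beta_l'$ are nonzero. Each nonzero difference has absolute value at least $4/r$. On that event, (9) gives
$$|\Gamma|\le Cm^{-1/2}+e^{-cm}/\tau.$$
If $c_2$ is small enough, the hypothesis implies $e^{-cm}\le(\tau/\sqrt m)^T$. It follows that $\mathbb E[\Gamma^T]\le(C/\sqrt m)^T$, and hence $\mathcal S_m-\mathcal S_k\le CT$.

*Step 2: a random shift.* By Step 1, some $l\in(k,m]$ satisfies $\mathcal S_l-\mathcal S_{l-1}\le CT/m$. This increment is the mutual information between $\beta_l$ and $W_l$ given the columns:
$$\mathcal S_l-\mathcal S_{l-1}=\sum_b\pi_+(\{b\})\,\mathbb E\,\mathrm{KL}(W_{l-1}+bx_l\,\|\,W_l).$$
Keep the terms for two adjacent atoms, bound KL below by $H^2$, and use the triangle inequality. Since $x_l$ is independent of the earlier columns, we obtain $\mathbb Eh_{l-1}(4x/r)\le CT/m$, where $x$ is distributed as $x_1$.

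Adding independent summands gives $h_m(a)\le h_{l-1}(a)$ for every fixed $a$. Therefore
$$\mathbb Eh_m(4x/r)\le CT/m.\tag{10}$$

*Step 3: every shift.* Let $\rho$ be the probability measure with density $\mathbb E|\mathcal F\sqrt{g_m}|^2$, where $\mathcal F$ is the unitary Fourier transform. Then
$$h_m(a)=2\int\{1-\cos(\xi^\top a)\}\,\rho(d\xi).$$
By (9),
$$\mathbb Eh_m(4x/r)=2\int\Big\{1-\prod_t\phi(4\xi_t/r)\Big\}\rho(d\xi)\ge c\int\min(1,\|\xi\|^2)\,\rho(d\xi).$$
By (10), the last integral is at most $CT/m$.

Permuting the $T$ coordinates or changing their signs preserves the joint law of the columns and $Z$. Thus $\rho$ has the same symmetries, and $\int_{\|\xi\|\le1}\xi\xi^\top\rho(d\xi)$ is a multiple of $I_T$. Consequently
$$h_m(a)\le\frac{\|a\|^2}T\int_{\|\xi\|\le1}\|\xi\|^2\rho(d\xi)+4\rho(\|\xi\|>1)\le\frac{C(\|a\|^2+T)}m.$$
This proves the lemma. ■

We now prove the theorem. Since a procedure can add Gaussian noise to its data, it suffices to treat $\sigma^2=\exp(-p^{1/r})$. The assumption $1\le N\le cN_r$ gives $T\le c^{1/r}p^{1-1/r}$. Using $\log p\le rp^{1/r}$, we obtain
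$$T\log(p/\sigma^2)\le(r+1)\,c^{1/r}p.$$
For small $c$, Lemma 6 therefore applies with $m=\lfloor(p-1)/r\rfloor$ and $\tau^2=\sigma^2/r$.

For one unit, let $P_\omega$ be the law of $U\beta+\sigma Z$ given $U$, where the $\beta_j\sim\pi_{\omega_j}$ are independent. Since $r$ is odd, $\pi_-$ is the mirror image of $\pi_+$. Negating column $j$ thus turns $P_\omega$ into $P_{\omega^{\{j\}}}$, and it preserves the law of $U$. So, for each set $J$, the quantity $\mathbb EH^2(P_\omega,P_{\omega^J})$ does not depend on $\omega$. Lemma 4 and exchangeability of the columns give
$$\mathbb EH^2(P_{\mathbf 1},P_{\mathbf 1^J})\le p\,\mathbb EH^2(P_{\mathbf 1},P_{\mathbf 1^{\{1\}}}).\tag{11}$$

Let $x$ be the first column. Form $r$ disjoint sets of $m$ other columns, and delete the contribution of any remaining columns, which cannot decrease the distance. Give each set an independent part of the Gaussian noise, with variance $\tau^2$. Apply Lemma 3 conditionally on $U$. The $r$ sets are independent of each other and of $x$, so
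$$\mathbb EH^2(P_{\mathbf 1},P_{\mathbf 1^{\{1\}}})\le2\,\mathbb E\big[h_m(2x/r)^r\big]\le C\,\mathbb E\big[\min\{1,(\|x\|^2+T)/p\}^r\big].$$
The last step uses Lemma 6 and $h_m\le2$. By Lemma 5, the left side of (11) is at most $C/N_r$ for every $J$.

Taking $J=\{1,\ldots,p\}$ proves (8) for the estimation task.

For the testing task, take $J=\{1,\ldots,\lfloor p/2\rfloor\}$. The alternative then has $2K+2$ values, with gaps $2/r\ge\Delta$ and expected shares at least $4^{-K}/3>w$. The reduction in Appendix B.1 applies to this pair of hypotheses without change. ■

## References

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

I. Botosaru and J. L. Powell. Moments of random coefficients in short panels. arXiv:2608.31085, 2026.

G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32, 1986.

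P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik*, 8, 1969.

Z. Fan, Y. Shen, H. Wang, and Y. Wu. Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771, 2026.

V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: Boundary and entropy. *Annals of Probability*, 11, 1983.

Y. Ke, J. Li, and W. Zhang. Structure identification in panel data analysis. *Annals of Statistics*, 44, 2016.

Z. T. Ke, J. Fan, and Y. Wu. Homogeneity pursuit. *Journal of the American Statistical Association*, 110, 2015.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. arXiv:2002.08936, 2020.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems*, 2018.

C. Lam and Q. Yao. Factor modeling for high-dimensional time series: Inference for the number of factors. *Annals of Statistics*, 40, 2012.

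P. Li and C.-H. Zhang. Exact sparse recovery with L0 projections. In *Proceedings of ACM SIGKDD*, 2013.

H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8, 1970.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24, 2018.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

D. Xiao, Y. Ke, and R. Li. Homogeneity structure learning in large-scale panel data with heavy-tailed errors. *Journal of Machine Learning Research*, 22, 2021.

J. Zhu, X. Jin, and Y. Han. Homogeneity pursuit of panel data with sparsity. arXiv:2610.40193, 2026.
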